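# An all-pairs fixing lemma for random spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample a random spanning tree of a connected weighted graph $G$, contract the tree edges in a prescribed set $F$, and delete the rest of $F$. This can make effective resistances collapse. Schild showed that a few further deletions undo the collapse for one pair of vertices chosen in advance. We show that one set of deletions does so for all pairs of vertices, and all pairs of vertex sets, up to an additive error. If every vertex is within effective resistance $r$ of a set of $k$ vertices, then $O(k/\epsilon^{20})$ deletions in expectation bring every effective resistance $R$ back to at least $(1-\epsilon)R-2r$. The bound does not depend on the size of $G$ or on its weights. For fixed $\epsilon\le1/2$ and $F=E(G)$, it is optimal on every graph up to constant factors in $k$ and $r$.

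The proof rests on two facts about disjoint paths in a random spanning tree. The expected number of long ones is controlled by covering numbers of the resistance metric. The expected number joining two regions bounds the effect that wiring one region has on the tree in the other.

## 1 Introduction

This paper answers the following question:

> After conditioning on part of a random spanning tree, how many edges must be deleted so that no large effective resistance is much smaller than it was before?

Let $G=(V,E)$ be a connected graph with $n$ vertices and conductances $c_e>0$. Draw a spanning tree $T$ with probability proportional to $\prod_{e\in T}c_e$. Given $F\subseteq E$, form $H$ by contracting $F\cap T$ and deleting $F\setminus T$. For $F'\subseteq F\cap T$, let $H\setminus F'$ be the graph obtained when the edges of $F'$ are deleted instead of contracted.

The random walk samplers of [MST15, Sch17] construct $T$ in rounds, each of which replaces $G$ by $H$. Their analysis relies on the effective resistance metric, which a round can distort severely. Previous work controls this distortion for demands fixed in advance:

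- For one pair $s,t$, with high probability there are $O(\epsilon^{-2}\log n)$ deletions after which $\mathrm{Reff}_{H\setminus F'}(s,t)\ge(1-\epsilon)\mathrm{Reff}_G(s,t)$ [Sch17, Lemma 1.4].
- For one pair of vertex sets, the same holds with a number of deletions governed by degrees in a Schur complement, up to polylogarithmic factors [Sch17, Lemma 10.1].
- For a $d$-dimensional space of demands, a matrix version of the argument gives a reweighted minor with $O(\epsilon^{-2}d\log d)$ edges that approximately preserves all their energies [LS18].

Applied to all pairs, these bounds are no better than deleting the whole tree. To our knowledge, the all-pairs question has not been considered. Our main result is that a covering number answers it.

**Theorem 1.1.** *Let $K\subseteq V$ be a set of $k\ge1$ vertices with $\mathrm{Reff}_G(u,K)\le r$ for all $u\in V$, where $r>0$. Let $F\subseteq E$ and $\epsilon\in(0,1)$. There is a set $F'\subseteq F\cap T$, depending on $F\cap T$, with the following properties:*

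- *(Effective resistance) For all disjoint nonempty sets $S,S'\subseteq V$,*
$$\mathrm{Reff}_{H\setminus F'}(S,S')\ \ge\ (1-\epsilon)\,\mathrm{Reff}_G(S,S')-2r .$$
- *(Size) $\mathbf E|F'|\le Ck/\epsilon^{20}$, where $C$ is an absolute constant.*

Let $N(r)$ be the least number of resistance balls of radius $r$ that cover $V$. The theorem applies with $k=N(r)$. Conversely, take $F=E$ and $\epsilon\le1/2$. The first property forces each component of $T\setminus F'$ to have diameter at most $4r$, so $|F'|\ge N(4r)-1$ on every graph. A unit-weight star with $K$ its center shows that the constant $2$ cannot be lowered.

We have not optimized the exponent $20$, and we make no claim about the time needed to find $F'$.

### 1.1 Other contributions

When the whole tree is sampled, a more precise bound holds.

**Theorem 1.2.** *Let $K,k,r$ be as in Theorem 1.1 and let $s>0$. By deleting at most $(k-1)(1+4000r/s)$ edges in expectation, one can cut $T$ into subtrees of $G$-effective resistance diameter at most $2r+s$.*

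The resistance decompositions of [AALO18, PSZZ26] bound the weight of the edges between parts. Here we bound the number of parts, and the parts must be subtrees of a given random tree.

Two structural lemmas of Schild [Sch17, Lemmas 5.4 and 7.2] lose factors of $2^{O(\log^{3/4}n)}$, and the first assumes separation $2^{\log^{2/3}n}$. Both hold with absolute constants.

**Corollary 1.3.** *Let $C_1,\dots,C_k\subseteq V$ have effective resistance diameter at most $r$.*

- *(Separated clusters) Suppose distinct clusters are at distance at least $\gamma r$, with $\gamma>2$. In the Schur complement onto $\bigcup_iC_i$, the edges between clusters have total leverage score at most $\frac{\gamma}{\gamma-2}(k-1)$.*
- *(Ball splitting) For every $D\subseteq E$, the set $\bigcup_iC_i$ can be covered by $O(k+|D|)$ sets of effective resistance diameter at most $3r$ in $G\setminus D$.*

We also improve the single-pair bound from $O(\epsilon^{-2}\log n)$ to $O(\epsilon^{-1}\log n)$.

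**Proposition 1.4.** *Fix $F\subseteq E$, distinct vertices $s,t$, an integer $j\ge 0$ and $\epsilon\in(0,1)$. With probability at least $1-(1-\epsilon)^j$, some $F'\subseteq F\cap T$ with $|F'|\le j$ satisfies $\mathrm{Reff}_{H\setminus F'}(s,t)\ge(1-\epsilon)\mathrm{Reff}_G(s,t)$.*

## 2 Proof Overview

A natural attempt is to preserve the resistances inside $K$ and then use the triangle inequality. This fails because $K$ need not cover $H$. For example, join each leaf of a star to the center by two edges, of conductances $1$ and $1/100$, and let $F$ consist of the heavy edges. After conditioning, about one leaf in a hundred is at distance $100$ from the center.

Instead, we maintain a certificate at every vertex. We start from a map $h_0:V\to\mathbb R^{k-1}$ whose squared distances agree with the resistance metric up to $2r$. We reveal the sample gradually and update a map $h$ that stays uniformly close to $h_0$ and has small energy in the current graph.

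To keep $h$ close to $h_0$, we hold it fixed on a boundary and extend it harmonically. If random walks reach the boundary before moving far, then every vertex inherits its error from nearby vertices. The energy of $h$ would be a martingale if the sample came from the graph with this boundary wired. It does not, so we must bound the change in edge marginals caused by wiring.

**Key Idea 2.1 (Wiring is paid for by paths).** *Wiring one region lowers the total edge marginal in another region by at most the expected number of disjoint paths joining them in the sample.*

The corresponding bound in [Sch17, Section 10] is a Schur complement degree, whose growth requires a separate analysis. Our bound is the expectation of a fixed function of the sample. It is therefore a martingale under conditioning, and we only have to estimate it in $G$.

**Key Idea 2.2 (Errors shrink when many edges remain).** *When about $\Lambda k$ edges are unsettled, half of them can be settled while adding $O(\Lambda^{-1/20})$ to the energy and $O(\Lambda^{-1/20}\sqrt r)$ to the distance from $h_0$.*

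These errors form a geometric series, which is why no logarithm appears.

Several tools come from earlier work. Our gradual revelation is Schild's edge splitting, viewed as a noisy observation. We control the energy with the barrier of Batson, Spielman and Srivastava [BSS12], in the regularized form of [ALO15]. Wilson's algorithm was used to count disjoint crossings in planar lattices in [ABNW99]. Our random slabs are those of locality-sensitive hashing [DIIM04].

## 3 Preliminaries

Graphs are finite and loopless, and parallel edges are allowed. The letter $C$ denotes absolute constants. See [LP16, Chapters 2 and 4] for the standard facts below.

### 3.1 Flows and energy

Orient each edge arbitrarily. For $e=uv$, write $b_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_eh=h(u)-h(v)$. For weights $w\ge0$, let $L_w=\sum_ew_eb_eb_e^T$, and let $\deg(u)$ be the weighted degree. The *energy* of $h:V\to\mathbb R^d$ is the matrix
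$$\mathcal E_w(h)=\sum_ew_e\,\nabla_eh\,(\nabla_eh)^T .$$
Among maps with given boundary values, the harmonic extension has the least energy in the order $\preceq$. We write $\|h\|_\infty=\max_u|h(u)|$, where $|\cdot|$ is the Euclidean norm.

The resistance $\mathrm{Reff}(S,S')$ is the least value of $\sum_ef_e^2/c_e$ over flows $f$ with demand $\mu-\nu$, where $\mu$ and $\nu$ are probability vectors on $S$ and $S'$. Contracted edges carry flow at no cost. The value is $\infty$ if no such flow exists.

### 3.2 Killed random walks

We only use weights under which every vertex is connected to $K$. A *killing function* is a map $\kappa:V\to[0,\infty]$ that is infinite on $K$. A vertex is *wired* if $\kappa_u=\infty$ and *free* otherwise.

The *$\kappa$-walk* stops on reaching a wired vertex. At a free vertex $u$, it stops with probability $\kappa_u/(\kappa_u+\deg u)$ and otherwise takes a random walk step.

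Let $\Gamma^\kappa$ be the inverse of $L_w+\mathrm{diag}(\kappa)$ on the free vertices, extended by zero. For the $\kappa$-walk from $x$ and a free vertex $u$:

- $\Gamma^\kappa(x,u)=\Pr_x[\text{visit }u]\,\Gamma^\kappa(u,u)$;
- the walk leaves $u$ along $e$ an expected $\Gamma^\kappa(x,u)w_e$ times;
- the walk stops at $u$ with probability $\Gamma^\kappa(x,u)\kappa_u$.

Put $p_e^\kappa=w_eb_e^T\Gamma^\kappa b_e$. This quantity is nonincreasing in $\kappa$. A set $A$ used as a superscript means $\kappa=\infty$ on $A$ and $\kappa=0$ elsewhere. In particular, $\Gamma^K(u,u)=\mathrm{Reff}(u,K)$.

### 3.3 Rooted forests

Let $\Phi_A$ be a random spanning forest with exactly one vertex of $A$ in each component, chosen with probability proportional to the product of its weights. Its edges are directed toward $A$. If $|A|=1$, this is the random spanning tree.

**Theorem 3.1** ([LP16, Wil96, FM92, Lyo03]).

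- *(Marginals) $\Pr[e\in\Phi_A]=p_e^A$, and distinct edges are negatively correlated.*
- *(Wilson's algorithm) Start from $A$ and take the vertices in any order. From each, run a random walk until it hits the current forest, and add its loop erasure. The result has the law of $\Phi_A$. For every order, the total number of steps out of a vertex $u\notin A$ is geometric with mean $\deg(u)\,\mathrm{Reff}(u,A)$.*
- *(Coupling) If $A\subseteq A'$, the forests can be coupled so that $\Phi_{A'}\subseteq\Phi_A$.*

We write $\Phi=\Phi_K$ and $q_e=p_e^K$.

### 3.4 Harmonic coordinates

The functions harmonic outside $K$ form a space of dimension $d=k-1$ modulo constants. Let the coordinates of $h_0:V\to\mathbb R^d$ be a basis of this space that is orthonormal for the energy in $G$. Thus $\mathcal E_c(h_0)=I$.

**Proposition 3.2.** *If $\mu,\nu$ are probability vectors on disjoint sets $S,S'$, then*
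$$\Big|\sum_u(\mu_u-\nu_u)h_0(u)\Big|^2\ \ge\ \mathrm{Reff}_G(S,S')-2r .$$

*Proof.* Put $x=\mu-\nu$. Modulo constants, the functions harmonic outside $K$ and the functions vanishing on $K$ are orthogonal complements for the energy. Splitting the squared norm of the functional $g\mapsto x^Tg$ accordingly gives
$$x^TL_c^+x=\Big|\sum_ux_uh_0(u)\Big|^2+x^T\Gamma^Kx .$$
The left side is at least $\mathrm{Reff}_G(S,S')$. All entries of $\Gamma^K$ lie in $[0,r]$, so $x^T\Gamma^Kx\le2r$. ∎

If $k=1$, all resistances are at most $2r$, and Theorems 1.1 and 1.2 are trivial. We assume $k\ge2$. The *length* of an edge $e$ is $|\nabla_eh_0|$.

## 4 Structure of the Paper and the Proof of Theorem 1.1

We now state three lemmas and deduce Theorem 1.1. They are proved in Sections 5, 6 and 7.

### 4.1 Crossings

**Definition 4.1 (Crossing numbers).** For $g:V\to\mathbb R$ and $t>0$, let $\chi_t(g,\Phi)$ be the largest number of edge-disjoint paths in $\Phi$ whose two ends have $g$-values differing by at least $t$. With $z$ a standard Gaussian vector in $\mathbb R^d$, let
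$$\Xi_t(\Phi)=\mathbf E_z\,\chi_t(\langle z,h_0\rangle,\Phi)+\sum_{e\in\Phi:\ |\nabla_eh_0|>t}\frac{|\nabla_eh_0|}{t}.$$

**Lemma 4.2.** *Sample $\Phi$ with the original conductances.*

- *(Mean) If $g$ is harmonic outside $K$, then $\mathbf E\chi_t(g,\Phi)\le288\,r\,\mathcal E_c(g)/t^2$.*
- *(Second moment) $(\mathbf E\,\Xi_t(\Phi)^2)^{1/2}\le C(1+rk/t^2)$.*

### 4.2 Probing an edge

We sample $\Phi$ once and keep it hidden. We maintain weights $w$, initially $c$, and a set $U$ of *unsettled* edges, initially $F$. Given all observations so far, $\Phi$ will be the random forest rooted at $K$ for the weights $w$. Fix a large finite number $\Omega$.

A *probe* of $e\in U$ is an observation with two possible outcomes. Each outcome has some probability $\alpha$ if $e\in\Phi$ and some probability $\beta$ if $e\notin\Phi$. By Bayes' rule, observing it multiplies $w_e$ by $\alpha/\beta$. We use the following values, where $\beta_0=\min(1/4,\ w_e/(2\Omega))$.

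| Current marginal | $(\alpha,\beta)$ for the settling outcome | $(\alpha,\beta)$ for the other outcome |
|---|---|---|
| $q_e\ge1/2$ | $(1/2,\ \beta_0)$ | $(1/2,\ 1-\beta_0)$ |
| $q_e<1/2$ | $(0,\ 1/2)$ | $(1,\ 1/2)$ |

The settling outcome has probability at least $1/4$ and removes $e$ from $U$. A settled edge has weight $0$ or weight at least $\Omega$. In the first case it is not in $\Phi$.

### 4.3 Shields

**Definition 4.3 (Shields).** Let $|U|=m$. An *$(\eta,\delta)$-shield* for $(w,U)$ is a killing function $\kappa$, together with a set $U_0\subseteq U$ of at least $m/4$ edges, with the following properties:

- (Confinement) The $\kappa$-walk $x_0,x_1,\dots$ from any vertex satisfies $\mathbf E\max_i|h_0(x_i)-h_0(x_0)|\le5\delta$.
- (Small bias) $\sum_{e\in U_0}(q_e-p_e^\kappa)\le2000\,\eta m$.
- (Low traffic) Every $e\in U_0$ satisfies
$$\sum_{f\in U}\sum_{u\in f}\Pr\nolimits_u[\text{the $\kappa$-walk visits a free endpoint of }e]\le32/\eta .$$

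**Lemma 4.4.** *Let $0<\eta\le1/2$ and $t>0$. If $\mathbf E\,\Xi_t(\Phi)\le\eta^2|U|$ under the weights $w$, then $(w,U)$ has an $(\eta,t/\eta)$-shield.*

### 4.4 Batches of probes

Let $\theta=\epsilon^2/(64k)$. For a symmetric $d\times d$ matrix $A$, define
$$\Psi(A)=\min_{\lambda>\lambda_{\max}(A)}\big\{\lambda+\theta\,\mathrm{tr}(\lambda I-A)^{-1}\big\}.$$
This function is monotone for $\preceq$ and is at least $\lambda_{\max}(A)$. Also $\Psi(I)=1+2\sqrt{\theta d}\le1+\epsilon/4$.

**Lemma 4.5.** *Suppose $(w,U)$ has an $(\eta,\delta)$-shield, with $\eta\le10^{-6}$ and $m=|U|\ge2048k/\epsilon$. Let $h:V\to\mathbb R^d$. One can run a batch of $\lceil\eta m/20000\rceil$ probes while updating $h$ and a matrix $A\succeq\mathcal E_w(h)$, as long as $\Psi(A)\le2$. The batch may be stopped at any time, and it has the following properties:*

- *(Displacement) $\|h-h_0\|_\infty$ never exceeds its input value by more than $135\delta$.*
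- *(Energy) Initially $A$ is at most the energy of the input map. Each probe increases $\Psi(A)$ by at most*
$$Z+C\Big(\frac\eta m+\frac{k}{\epsilon m^2}\Big),$$
*where $|Z|\le C/m$ and $Z$ has mean zero given the past.*

### 4.5 Combining the lemmas

Let $C_0$ be a large absolute constant, and let $\Lambda_0$ be the least power of two that is at least $(C_0/\epsilon)^{20}$.

> **Repair**
>
> 1. Set $w\gets c$, $U\gets F$ and $h\gets h_0$.
> 2. While $|U|>\Lambda_0k$, run the following *stage*.
>    - Let $\Lambda$ be the power of two with $\Lambda k<|U|\le2\Lambda k$. Set $\eta=\Lambda^{-1/20}$ and $t=\eta^3\sqrt r$.
>    - Repeatedly build an $(\eta,t/\eta)$-shield and run a batch. End the stage as soon as $|U|=\Lambda k$.
>    - Abort and go to step 3 if (a) $\mathbf E[\Xi_t(\Phi)\mid\text{past}]>\eta^2\Lambda k$ when a shield is needed, or (b) the stage is unfinished after $16\Lambda k$ probes, or (c) the variables $Z$ of this stage sum to more than $\eta$.
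> 3. Return $w$, $U$ and $h$.

*Proof of Theorem 1.1.*

**Invariants.** We claim that $\Psi(A)\le1+\epsilon$ and $\|h-h_0\|_\infty\le\epsilon\sqrt r$ throughout, whether or not the process aborts.

Rule (a) ensures that Lemma 4.4 applies whenever it is used. For large $C_0$, Lemma 4.5 applies while the invariants hold, and $1/(\epsilon\Lambda)\le\eta$.

By rule (b), a stage contains at most $C/\eta$ batches. It therefore increases $\|h-h_0\|_\infty$ by at most $Ct/\eta^2=C\eta\sqrt r$. Starting a new batch does not increase $\Psi(A)$. So by rules (b) and (c), a stage increases $\Psi(A)$ by at most
$$\eta+\frac C{\Lambda k}+16\Lambda k\cdot C\Big(\frac{\eta}{\Lambda k}+\frac1{\epsilon\Lambda^2k}\Big)=O(\eta).$$
The values of $\eta$ over all stages sum to at most $30\Lambda_0^{-1/20}\le30\epsilon/C_0$. For large $C_0$, the claim follows by induction over the probes.

**Size.** Consider the stage with parameter $\Lambda$. The conditional mean in (a) is a martingale. By Doob's inequality and Lemma 4.2, event (a) has probability at most
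$$C\Big(\frac{k\eta^{-6}}{\eta^2\Lambda k}\Big)^2=C\Lambda^{-6/5}.$$
Each probe settles an edge with conditional probability at least $1/4$. Azuma's inequality therefore bounds the probability of (b) by $e^{-\Lambda k/C}$. Its maximal form bounds the probability of (c) by $e^{-\eta^2\Lambda k/C}$. An abort leaves at most $2\Lambda k$ unsettled edges. Summing over powers of two, the returned set satisfies
$$\mathbf E|U|\le\Lambda_0k+\sum_{\Lambda\ge\Lambda_0}2\Lambda k\cdot C\Lambda^{-6/5}\le Ck/\epsilon^{20}.$$

Couple $\Phi\subseteq T$, so that $|T\setminus\Phi|=k-1$. Put
$$D=(F\cap\Phi)\setminus U,\qquad F'=(F\cap T)\setminus D .$$
Then $|F'|\le|U|+k-1$. The graph $H\setminus F'$ is $G$ with $D$ contracted and $F\setminus D$ deleted.

**Choice of $\Omega$.** Edges of $D$ have weight at least $\Omega$, and edges outside $F$ keep their weights. Hence the final map satisfies
$$\|h-h_0\|_\infty\le\epsilon\sqrt r,\qquad\sum_{e\notin F}c_e\nabla_eh(\nabla_eh)^T+\Omega\sum_{e\in D}\nabla_eh(\nabla_eh)^T\preceq(1+\epsilon)I.\tag{1}$$
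For fixed $D$, the solutions of (1) form a compact set that shrinks as $\Omega$ grows. There are finitely many sets $D$. We can thus choose $\Omega$ in advance so that, whenever (1) has a solution, it has one that works for all $\Omega$. Such a solution has $\nabla_eh=0$ on $D$, and we use it from now on.

**Effective resistance.** Let $f$ be a flow in $H\setminus F'$ with demand $\mu-\nu$, for probability vectors on $S$ and $S'$. Then
$$y:=\sum_u(\mu_u-\nu_u)h(u)=\sum_{e\notin F}f_e\nabla_eh .$$
By (1) and Cauchy–Schwarz, $|y|^2\le(1+\epsilon)\sum_{e\notin F}f_e^2/c_e$.

Let $y_0$ be the corresponding vector for $h_0$, so $|y-y_0|\le2\epsilon\sqrt r$. Proposition 3.2 gives
$$|y|^2\ge(1-\epsilon)|y_0|^2-|y-y_0|^2/\epsilon\ge(1-\epsilon)\,\mathrm{Reff}_G(S,S')-2(1+\epsilon)r .$$
Therefore $\mathrm{Reff}_{H\setminus F'}(S,S')\ge(1-2\epsilon)\mathrm{Reff}_G(S,S')-2r$. Now replace $\epsilon$ by $\epsilon/2$. Finally, choosing a smallest valid $F'$ makes it a function of $F\cap T$ alone. ∎

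## 5 Counting crossings

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

*Proof of Lemma 4.2.* Put $\ell=t/6$. Call a directed path of $\Phi$ *rising* if $g$ at its end exceeds $g$ at its start by at least $3\ell$. Every path in $\Phi$ is a union of at most two directed paths. So every path counted by $\chi_t$ contains a rising path for $g$ or for $-g$. It suffices to count the former and double the bound.

**Reduction to random walks.** Run Wilson's algorithm with the vertices in increasing order of $g$. Give each walk an *anchor*, initially its starting value of $g$. Whenever $g$ differs from the anchor by at least $\ell$, record a *move* and reset the anchor to the current value. Let $M$ be the total number of moves. We claim that any family of edge-disjoint rising paths has size at most $2M$.

Take a path in the family, from $u$ to $v$. Its edges were all added by the end of $u$'s turn, and hence by walks starting at values at most $g(u)$. Consider its longest final stretch that was added by a single walk, and let $y$ be the first vertex of that stretch.

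- Suppose $g(v)-g(y)\ge2\ell$. Then that walk makes a move in the time interval corresponding to the stretch. Edge-disjoint stretches of a loop erasure correspond to disjoint time intervals. This case thus occurs at most $M$ times.
- Otherwise $g(y)>g(u)+\ell$. The edge by which the path enters $y$ is then the last edge added by another walk. That walk starts at a value at most $g(u)$ and ends at $y$, so it makes a move. Each walk has only one last edge, so this case also occurs at most $M$ times.

**Mean.** Let $\Delta_i$ be the change in $g$ at step $i$ of the algorithm. Let $D_i$ be the difference between $g$ and the anchor just before that step. Put
$$Y_i=\min\{(D_i+\Delta_i)^2,\ell^2\}-D_i^2 .$$
Telescoping between resets gives $\ell^2M\le\sum_iY_i$. Also $|Y_i|\le2\ell|\Delta_i|$.

Since $g$ is harmonic, a step from $u$ has mean zero and variance
$$\sigma^2(u)=\deg(u)^{-1}\sum_{e\ni u}c_e(\nabla_eg)^2 .$$
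So $Y_i$ has conditional mean at most $\sigma^2(u)$. Let $n_u$ be the number of steps from $u$, and let $Q=\sum_{u\notin K}n_u\sigma^2(u)$. Centering the $Y_i$ gives
$$\ell^2M\le Q+Q',\qquad\mathbf EQ'=0,\qquad\mathbf E(Q')^2\le4\ell^2\,\mathbf EQ.\tag{2}$$
Theorem 3.1 gives $\mathbf EQ\le2r\mathcal E_c(g)$. Hence
$$\mathbf E\chi_t\le4\cdot2r\mathcal E_c(g)/\ell^2=288\,r\,\mathcal E_c(g)/t^2 .$$

**Second moment.** Each $n_u$ is geometric, so $\|n_u\|_2\le\sqrt2\,\mathbf En_u$. Thus $\|Q\|_2\le\sqrt2\,\mathbf EQ$, and (2) yields
$$\|\chi_t(g,\Phi)\|_2\le C\big(1+r\mathcal E_c(g)/t^2\big).$$
We have $\mathcal E_c(\langle z,h_0\rangle)=|z|^2$, which has mean $d$. Minkowski's inequality now bounds the first term of $\Xi_t$.

For the second term, $q_e\le2rc_e$ gives
$$\sum_eq_e|\nabla_eh_0|^2/t^2\le2rd/t^2 .$$
This bounds the mean of that term, since only lengths above $t$ contribute. By negative correlation it also bounds the variance. ∎

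*Proof of Theorem 1.2.* Couple $\Phi\subseteq T$ and delete the $k-1$ edges of $T\setminus\Phi$. Then repeat the following step while possible. Among vertices $v$ that have a remaining descendant $u$ with $|h_0(u)-h_0(v)|\ge\sqrt s/2$, choose one of greatest depth in $\Phi$. Delete the last edge of the path from $u$ to $v$.

At the end, $h_0$ at each vertex is within $\sqrt s/2$ of its value at the top vertex of the component. By Proposition 3.2, every component has resistance diameter at most $s+2r$.

By the choice of $v$, a detached subtree is never cut again. The $J$ paths used are therefore edge-disjoint. For each of them, the values of $\langle z,h_0\rangle$ at its ends differ by at least $\sqrt s/2$ with probability at least $0.3$ over $z$. Lemma 4.2 gives $0.3\,\mathbf EJ\le288\cdot4r(k-1)/s$, so $\mathbf EJ\le4000r(k-1)/s$. ∎

## 6 Building shields

In this section the weights $w$ are arbitrary, subject to every vertex being connected to $K$. The map $h_0$ need not be harmonic for them.

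### 6.1 The cost of wiring

We begin with Key Idea 2.1.

**Lemma 6.1.** *Let $X,Y\subseteq V\setminus K$ be disjoint. Then*
$$\sum_{e\text{ with both ends in }Y\cup K}\big(q_e-p_e^{K\cup X}\big)\ \le\ \mathbf E\big[\text{maximum number of vertex-disjoint $X$–$Y$ paths in }\Phi\big].$$

*Proof.* Work in the space of functions vanishing on $K$, with the energy inner product. For $x\in X$, let $\Pi_X(u,x)$ be the probability that the walk from $u$ first hits $K\cup X$ at $x$. The operator $\Pi_X$ is the orthogonal projection onto functions harmonic outside $K\cup X$. Define $\Pi_Y$ likewise.

The vector $\phi_e=\sqrt{w_e}\,\Gamma^Kb_e$ represents the functional $g\mapsto\sqrt{w_e}\,\nabla_eg$. Hence $\sum_e\phi_e\otimes\phi_e=I$ and $q_e-p_e^{K\cup X}=\|\Pi_X\phi_e\|^2$.

For the edges in the statement, $\phi_e$ lies in the range of $\Pi_Y$. Their operators $\phi_e\otimes\phi_e$ therefore sum to at most $\Pi_Y$. So the left side is at most
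$$\mathrm{tr}(\Pi_X\Pi_Y)=\sum_{x\in X}\sum_{y\in Y}\Pi_X(y,x)\,\Pi_Y(x,y).$$

By Wilson's algorithm, $\Pi_X(y,x)$ is the probability that $y$ has root $x$ in $\Phi_{K\cup X}$. This is at most the probability that the component of $x$ meets $Y$. Since $\sum_y\Pi_Y(x,y)\le1$, the trace is at most the expected number of components rooted in $X$ that meet $Y$. Under the coupling $\Phi_{K\cup X}\subseteq\Phi$, these components supply vertex-disjoint paths in $\Phi$. ∎

**Proposition 6.2.** *Let $\kappa\le\kappa'$ be killing functions.*

- *(Few vertices) If $\kappa'$ arises by wiring $j$ vertices, then $\sum_e(p_e^\kappa-p_e^{\kappa'})\le j$.*
- *(Rarely visited vertices) If $\kappa'$ arises by wiring a set $B$ of free vertices, then each edge $e=uv$ satisfies*
$$p_e^\kappa-p_e^{\kappa'}\le\Pr\nolimits_u[\text{the $\kappa$-walk visits }B]+\Pr\nolimits_v[\text{the $\kappa$-walk visits }B].$$
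- *(Edge killing) Suppose $\kappa'$ arises by adding a finite amount $a_ew_e$ at both ends of each edge $e$ in a set $J$. Suppose that, whenever both ends of $e\in J$ are free, the $\kappa'$-walk from either end visits the other with probability at most $1/2$. Then $\sum_e(p_e^\kappa-p_e^{\kappa'})\le2\sum_{e\in J}a_eq_e$.*

*Proof.* Write $\Gamma,\Gamma'$ for the two inverses. On the $\kappa$-free vertices we have $\Gamma\succeq\Gamma'$, so
$$\sum_e(p_e^\kappa-p_e^{\kappa'})=\mathrm{tr}\big[L_w(\Gamma-\Gamma')\big]\le\mathrm{tr}\big[(L_w+\mathrm{diag}\,\kappa)(\Gamma-\Gamma')\big].\tag{3}$$

**Few vertices.** The right side of (3) equals the number of newly wired vertices.

**Rarely visited vertices.** Let $\zeta=w_e\Gamma b_e$. Then $\zeta(u)\ge0\ge\zeta(v)$ and $\zeta(u)-\zeta(v)=p_e^\kappa\le1$. The maximum principle gives $|\zeta|\le1$ everywhere. By the Markov property, the value of $w_e(\Gamma-\Gamma')b_e$ at $x$ is the expected value of $\zeta$ at the first visit to $B$ from $x$, counted as zero if there is no visit. Evaluate this at $u$ and $v$.

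**Edge killing.** The right side of (3) equals
$$\sum_{e=uv\in J}a_ew_e\big(\Gamma'(u,u)+\Gamma'(v,v)\big).$$
By hypothesis, $\Gamma'(u,v)$ is at most half of each of these diagonal entries. Hence $w_e(\Gamma'(u,u)+\Gamma'(v,v))\le2p_e^{\kappa'}\le2q_e$. ∎

### 6.2 The construction

*Proof of Lemma 4.4.* Write $m=|U|$ and $\delta=t/\eta$. Distances in this proof are distances between values of $h_0$.

Let $g=\langle z,h_0\rangle+a$, where $z$ is standard Gaussian and $a$ is independent and uniform in $[0,100t)$. Define
$$X=\{u\notin K:g(u)\in[0,t]+100t\mathbb Z\},\qquad Y=\{u\notin K:g(u)\in[2t,99t]+100t\mathbb Z\}.$$
A *gap* is a component of the complement of $[0,t]+100t\mathbb Z$ in $\mathbb R$. Let $U_1$ be the set of edges of $U$ with both ends in $Y\cup K$. Then $\mathbf E|U\setminus U_1|\le0.06m$.

Start with only $K$ wired, and raise $\kappa$ in five steps. The *cost* of a step is the resulting decrease in $\sum_{e\in U_1}p_e^\kappa$.

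**Step 1: wire $X$.** The ends of an $X$–$Y$ path have $g$-values at least $t$ apart. By Lemma 6.1, the expected cost is at most $\mathbf E\,\Xi_t\le\eta^2m$.

**Step 2: discourage jumps.** A *jump* is an edge whose ends are free and have $g$-values in different gaps. Add $w_e/\eta$ at both ends of each jump $e$. The walk from any $x$ now crosses at most $\eta\sum_{u\text{ free}}\Gamma^\kappa(x,u)\kappa_u\le\eta$ jumps in expectation.

A walk between the ends of a jump must cross some jump, so the edge killing bound applies. Every jump in $\Phi$ is a one-edge path of the kind counted by $\chi_t(g,\Phi)$. The expected cost is thus at most $2\eta m$.

**Step 3: wire the vertices that still escape.** Let $B$ be the set of free vertices from which the walk, with probability greater than $1/2$, visits a free vertex more than $\delta$ away. Wire $B$.

To bound the cost, fix $u$ and consider the walk from $u$ before this step. By the Markov property,
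$$\Pr\nolimits_u[\text{visit }B]\le2\Pr\nolimits_u[\text{visit two free vertices more than }\delta\text{ apart}].$$
This walk is an initial segment of a walk stopped only at $K$, which is independent of $g$. On that longer walk, take the first pair of positions more than $\delta$ apart, if there is one. The event on the right requires either that the killed walk crosses a jump or that this pair lies in one gap.

The first possibility has probability at most $\eta$. The second requires a centered Gaussian of standard deviation greater than $\delta$ to have absolute value at most $100t$. This has probability at most $100\eta$. By Proposition 6.2, the expected cost is at most $404\eta m$.

From now on, the walk from any free vertex visits a free vertex more than $\delta$ away with probability at most $1/2$. Raising $\kappa$ preserves this property.

**Step 4: discourage long edges.** Call $e$ *long* if $|\nabla_eh_0|>\delta$. Add $w_e|\nabla_eh_0|/\delta$ at both ends of each long edge. The edge killing bound applies by Step 3. Since $\delta\ge t$, the cost is at most $2\,\mathbf E\,\Xi_t\le2\eta^2m$. As in Step 2, the long edges crossed by a walk now have expected total length at most $\delta$.

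**Step 5: wire a random sample.** Select each edge of $U$ independently with probability $\eta$, and wire the ends of the selected edges. The expected cost is at most $2\eta m$.

We now verify the three properties.

**Confinement.** Divide a walk into segments. A new segment begins whenever the walk reaches a free vertex more than $\delta$ from the start of the current segment. By Step 3, the expected number of segments is at most $2$.

Before its last step, a segment stays within $\delta$ of its start. That step has length at most $\delta$ unless it is long. With Step 4, the expected maximum displacement is at most $2\cdot2\delta+\delta=5\delta$. This holds for every outcome of the construction.

**Small bias and low traffic.** The expected total cost is at most $411\eta m$.

Fix a trajectory of the walk stopped only at $K$, and list the edges of $U$ in the order in which it first visits one of their ends. The killed walk can visit a free end of the $i$th edge only if none of the first $i$ edges was selected in Step 5. It therefore does so for at most $1/\eta$ edges in expectation. Hence the traffic sums in Definition 4.3, added over all $e\in U$, have expectation at most $2m/\eta$.

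By Markov's inequality and a union bound, some outcome has $|U_1|\ge m/2$, total cost at most $2000\eta m$, and total traffic at most $8m/\eta$. At most $m/4$ edges then have traffic above $32/\eta$. Remove them from $U_1$ to obtain $U_0$. ∎

## 7 Running a batch

*Proof of Lemma 4.5.* Let $(\kappa,U_0)$ be the shield, and let $s$ be the input value of $\|h-h_0\|_\infty$.

To each free vertex $u$ with $\kappa_u>0$, attach a new leaf $u^*$ by an edge of weight $\kappa_u$. Set $h(u^*)=h(u)$ and $h_0(u^*)=h_0(u)$. The new edges contribute no energy. Let $W$ consist of the new leaves and the wired vertices. The walk in the enlarged graph, stopped at $W$, is the $\kappa$-walk.

Replace $h$ by the harmonic extension of its values on $W$. Throughout, let $A$ be the energy of $h$ in the enlarged graph. Then $A\succeq\mathcal E_w(h)$, and initially $A$ is at most the input energy.

Let $J$ be the set of edges already probed in this batch, and let $P$ be the set of their ends outside $W$. One step chooses an edge $f$ and probes it. It then recomputes $h$ as the harmonic extension of its values on $W\cup P$, and finally adds $f$ to $J$.

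Let $\omega_u$ be the hitting distribution on $W\cup P$ from $u$. Let $\Gamma$ and $p_f$ be computed with $W\cup P$ wired. Every edge of $J$ has both ends in $W\cup P$. So these quantities are the same for the current weights as for the input weights. In particular, the confinement bound applies to walks stopped at $W\cup P$.

**Choosing an edge.** Call $f=uv\in U_0\setminus J$ *admissible* if
$$\omega_u(P)\le\tfrac1{18},\qquad\omega_v(P)\le\tfrac1{18},\qquad q_f-p_f\le10^5\eta,$$
where $q_f$ is the current marginal. Before each probe, $|J|\le\eta m/20000$. By low traffic, at most $18\cdot32|J|/\eta<m/32$ edges fail one of the first two conditions.

Changing one weight moves all other marginals in the same direction. Since the sum of all marginals is fixed, their total change is at most $1$. By Proposition 6.2, wiring $P$ lowers $\sum_fp_f$ by at most $2|J|$. Thus
$$\sum_{f\in U_0\setminus J}(q_f-p_f)\le2000\eta m+3|J|\le2001\eta m .$$
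The summands are nonnegative, so fewer than $m/32$ edges fail the third condition. As $|J|<m/32$, at least $m/8$ edges are admissible.

Let $\lambda$ attain the minimum defining $\Psi(A)$, and put $B=(\lambda I-A)^{-1}$. Optimality gives $\theta\,\mathrm{tr}B^2=1$, so $\mathrm{tr}B\le\sqrt{d/\theta}\le8k/\epsilon$. Define
$$y_f=\sqrt{w_f}\,\nabla_fh,\qquad a_f=\theta\,y_f^TB^2y_f,\qquad\tau_f=y_f^TBy_f .$$
Since $\sum_fy_fy_f^T\preceq A\preceq2I$, we have $\sum_fa_f\le2$ and $\sum_f\tau_f\le16k/\epsilon$. Choose the admissible edge minimizing $a_f/2+\epsilon\tau_f/(16k)$. It satisfies
$$a_f\le\frac{32}m,\qquad\tau_f\le\frac{256k}{\epsilon m}\le\frac18.\tag{4}$$

**Effect of the probe.** For an outcome with probabilities $(\alpha,\beta)$, put
$$\xi=\frac{\alpha-\beta}{\alpha p_f+\beta(1-p_f)},\qquad\zeta=w_f\Gamma b_f .$$
By the Sherman–Morrison formula, the new harmonic extension and its energy are
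$$h'(x)=h(x)-\xi\,\zeta(x)\nabla_fh,\qquad A'=A+\xi\,y_fy_f^T.\tag{5}$$

We have $0\le q_f-p_f\le1/4$. The table in Section 4.2 then gives $|\xi|\le4$ for the settling outcome and $|\xi|\le1$ for the other.

An outcome has probability $\alpha q_f+\beta(1-q_f)$. The two values of $\alpha-\beta$ sum to zero and have absolute value at most $1/2$. Hence
$$\mathbf E\xi=(q_f-p_f)\sum_{\text{outcomes}}(\alpha-\beta)\xi\le3(q_f-p_f)\le C\eta .$$

**Energy.** Since $|\xi|\tau_f\le1/2$, we still have $\lambda>\lambda_{\max}(A')$. Using the same $\lambda$ and Sherman–Morrison again,
$$\Psi(A')-\Psi(A)\le\frac{\xi a_f}{1-\xi\tau_f}\le\xi a_f+32a_f\tau_f .$$
Set $Z=(\xi-\mathbf E\xi)a_f$. The claimed bounds follow from (4).

**Displacement.** On $W$ we always have $|h-h_0|\le s$. We show by induction that $|h-h_0|\le s+130\delta$ on $P$.

Let $u\notin W$ be an end of $f$, and orient $f$ from $u$ to $v$. Applying (5) to indicator boundary values shows that the new hitting distribution on $W\cup P$ is
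$$\omega_u'=\omega_u-\xi\zeta(u)(\omega_u-\omega_v).$$
The number $\zeta(u)=w_f\Gamma(u,u)(1-\Pr_v[\text{visit }u])$ is the probability that the walk from $u$ leaves $u$ for the last time along $f$. So $0\le\zeta(u)\le1$, and confinement gives $\zeta(u)|\nabla_fh_0|\le5\delta$. Therefore
$$\omega_u'\le5\omega_u+4\zeta(u)\,\omega_v .$$
Admissibility now gives $\omega_u'(P)\le1/2$. Confinement gives
$$\sum_x\omega_u'(x)\,|h_0(x)-h_0(u)|\le25\delta+4\zeta(u)\big(5\delta+|\nabla_fh_0|\big)\le65\delta .$$
Since $h'(u)=\sum_x\omega_u'(x)h(x)$, we obtain
$$|h'(u)-h_0(u)|\le s+\tfrac12\cdot130\delta+65\delta=s+130\delta .$$
This completes the induction.

Every other value of $h$ is an average of its values on $W\cup P$. By confinement, it differs from $h_0$ by at most $s+135\delta$. ∎

## Appendix A: Deferred proofs for Section 1.1

*Proof of Corollary 1.3.*

**Separated clusters.** Work in the Schur complement, and let $K$ contain one vertex of each cluster. By Proposition 3.2, an edge $e$ between clusters has $|\nabla_eh_0|^2\ge(1-2/\gamma)\mathrm{Reff}(e)$. Multiply by $c_e$ and sum, using $\sum_ec_e|\nabla_eh_0|^2=k-1$.

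**Ball splitting.** Let $K$ contain one vertex of each cluster and all endpoints of $D$. Deleting $D$ does not change resistances to $K$, and every component of $G\setminus D$ meets $K$. Take the Schur complement of $G\setminus D$ onto $K\cup\bigcup_iC_i$. Apply Theorem 1.2 with $s=r$ to each of its components. Some outcome has at most $4001|K|$ parts, each of diameter at most $3r$. ∎

*Proof of Proposition 1.4.* For $\sigma\subseteq F$, let $R_\sigma$ be the $s$–$t$ resistance after contracting $\sigma$ and deleting $F\setminus\sigma$. Put $R=\mathrm{Reff}_G(s,t)$. Let $\mu$ and $\nu$ be the laws of $F\cap T$ and $F\cap\Phi_{\{s,t\}}$.

Kirchhoff's formula expresses an $s$–$t$ resistance as the total weight of forests rooted at $\{s,t\}$ divided by the total weight of spanning trees. If $\nu(\sigma)>0$ and $R_\sigma<\infty$, the minor defined by $\sigma$ is connected. Applying the formula to this minor and to $G$ gives $\nu(\sigma)=\mu(\sigma)R_\sigma/R$.

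Let $\mathcal B_j$ be the family of sets $\sigma$ such that $R_{\sigma'}<(1-\epsilon)R$ for every $\sigma'\subseteq\sigma$ with $|\sigma\setminus\sigma'|\le j$. The coupling in Theorem 3.1 obtains $\Phi_{\{s,t\}}$ from $T$ by removing one edge. Hence
$$\mu(\mathcal B_{j+1})\le\nu(\mathcal B_j)\le(1-\epsilon)\,\mu(\mathcal B_j).$$
By induction, $\mu(\mathcal B_j)\le(1-\epsilon)^j$. ∎
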